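# The Profit of Deviation in Corrupted Learning Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In corrupted learning dynamics, players may depart from a prescribed algorithm, and a total deviation of $C$ is known to cost the opponent only $O(\sqrt C)$ regret. This guarantee has been read as an incentive to comply, but it does not rule out large gains for the deviator. We ask how small these gains can be made. For unknown two-player zero-sum games with $m$ actions, the answer is $\Theta(\sqrt m)$, however large $C$ and the horizon $T$ are. Our dynamics attain this bound while keeping $O(\log m)$ regret in the honest regime and $\widetilde O(1+\sqrt C)$ regret against a deviating opponent. An extra factor of $\sqrt{\log C}$ in the regret is unavoidable, and every dynamics with $O(\sqrt C)$ regret pays a deviator $\Omega(\sqrt C)$. The main technical contribution is a learner that earns $Tv^*-O(\sqrt m)$ against any opponent without knowing the game or its value $v^*$. In general-sum games, by contrast, a deviation of the order of the honest regret can earn $\Omega(T)$.

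## 1 Introduction

When both players of a zero-sum game run optimistic online learning, their regrets stay bounded (Syrgkanis et al., 2015). Tsuchiya, Ito, and Luo (2025) showed that this guarantee degrades gradually when players deviate. If the cumulative deviations are $\widehat C_x$ and $\widehat C_y$, the $x$-player's regret is $\widetilde O(1+\widehat C_y^{1/2}+\widehat C_x)$. They interpret the asymmetry between the last two terms as an incentive to follow the algorithm.

However, the linear term is only an upper bound on the deviator's regret, and need not be a loss that the deviator suffers. A player deciding whether to comply compares two payoffs: that of the honest run, and that of the run in which she deviates and her opponent's algorithm reacts. We call the difference the *profit* of the deviation. How large is it, and how small can a prescribed algorithm make it?

**Our contributions.** We determine the optimal worst-case profit up to a constant factor, together with its cost in regret.

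**Two-player zero-sum games.** Our main result is a bound that depends on neither the horizon nor the size of the deviation.

**Theorem 1** (Informal version of Theorem 8). *There are uncoupled, corruption-agnostic dynamics for zero-sum games with at most $m$ actions per player under which no deviation has profit above $O(\sqrt m)$. An honest player has regret $O(\sqrt{(\log m+C)\log(m+C)})$, where $C$ is the total corruption.*

The two algorithms therefore form an $O(\sqrt m)$-approximate Nash equilibrium of the repeated game in *total* payoffs, for every payoff matrix and every horizon.

The central quantity is an honest player's *shortfall*, the amount by which her total payoff falls below $Tv^*$. Table 1 compares shortfall bounds. To our knowledge, no horizon-free bound was known when $v^*$ is unknown. Ours also improves on what earlier results give when $v^*$ is known.

**Table 1:** Guarantees for an honest player whose opponent deviates by $C\le2T$, without constant factors. Rows marked † are consequences that we draw from the cited work (Remark 1).

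| References | Prior knowledge | Shortfall | Regret |
|---|---|---|---|
| Even-Dar et al. (2008), Müller et al. (2025) | a maximin strategy | $1$ | $\widetilde O(\sqrt T)$ |
| Bubeck et al. (2020)† | $v^*$ | $\sqrt m\log m$ | – |
| Steinhardt and Liang (2014)† | $T$ | $m\log T$ | – |
| Tsuchiya et al. (2025) | none | $\sqrt{(\log m+C)\log m}$ | $\sqrt{(\log m+C)\log m}$ |
| **This work** | none | $\min\{\sqrt m,\sqrt{(\log m+C)\log m}\}$ | $\sqrt{(\log m+C)\log(m+C)}$ |

**Lower bounds and general-sum games.** Theorem 1 cannot be improved in three respects.

**Theorem 2** (Informal version of Theorem 10). *Every dynamics allows a profit of $\Omega(\sqrt m)$ in some zero-sum game. In matching pennies, regret $O(\sqrt C)$ forces profit $\Omega(\sqrt C)$, and bounded profit forces regret $\Omega(\sqrt{C\log C})$. In general-sum games, honest regret $R$ allows a deviation of size $7R$ with profit $T/6-3R/2$.*

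In particular, the zero-sum dynamics of Tsuchiya et al. (2025) admit deviations of unbounded profit.

**Earlier work and techniques.** Brafman and Tennenholtz (2004) proposed that learning algorithms should themselves be in equilibrium, in terms of average payoffs. The shortfall, also called Nash regret, has been studied under noisy feedback, where the bounds grow with $T$ (O'Donoghue et al., 2021; Maiti et al., 2023; Zhang, 2026). Müller et al. (2025) combine constant shortfall with no regret when a maximin strategy is given.

Horizon-free $O(\sqrt d)$ bounds were recently proved for online inverse linear optimization in the $d$-dimensional Euclidean ball (Sakaue, 2026; Gupta et al., 2026). From Gupta et al., who build on Cai et al. (2026), we take the idea of adding curvature along observed vectors and withdrawing it once the iterate has moved away. Two obstacles remain in our setting.

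First, without $v^*$ the learner cannot tell whether a round was lost. We handle this by optimizing jointly over a strategy and a claimed value, with hinge penalties in place of cutting planes.

Second, payoff vectors can have Euclidean norm $\sqrt m$, so the Euclidean rate becomes $O(m)$. The Tsallis entropy has the right scale, but its Hessian changes with the iterate, so the usual determinant argument does not telescope. Our main device is a concave potential that runs the determinant argument in all diagonal metrics at once (Lemmas 4 and 5).

The remaining steps adapt known ideas. We combine experts as in Steinhardt and Liang (2014). The first lower bound refines the sign construction of Bubeck et al. (2020), and the second follows Even-Dar et al. (2008) and Kapralov and Panigrahy (2011). Manipulability of general-sum learners is well known (Deng et al., 2019; Shah and Marden, 2026), and the third lower bound shows how little corruption it needs.

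## 2 Preliminaries

**Notation and conventions.** We write $\Delta_m$ for the probability simplex, $e_k$ for a standard basis vector, and $(u)_+=\max\{u,0\}$. The $k$-th entry of $z$ is $z(k)$, and vector inequalities are entrywise. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only. For a sequence $z_1,\dots,z_T$, let $P(z)=\sum_{t=2}^T\|z_t-z_{t-1}\|_1^2$.

**Two-player zero-sum games.** The payoff matrix $A\in[-1,1]^{m_x\times m_y}$ is unknown. We assume $m_x,m_y\ge2$ and put $m=\max\{m_x,m_y\}$. In round $t$, the players choose $x_t\in\Delta_{m_x}$ and $y_t\in\Delta_{m_y}$, and the $y$-player pays $x_t^\top Ay_t$ to the $x$-player. Their utility vectors are $g_t=Ay_t$ and $-A^\top x_t$. Let $v^*$ be the value of the game and $x^*$ a maximin strategy. Define
$$\mathrm{Reg}_x^T=\max_{x\in\Delta_{m_x}}\sum_{t=1}^T\langle x-x_t,g_t\rangle,\qquad \mathrm{Short}_x^T=Tv^*-\sum_{t=1}^T\langle x_t,g_t\rangle,$$
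and symmetrically for the $y$-player. Since $\langle x^*,g_t\rangle\ge v^*$, we have $\mathrm{Short}_x^T\le\mathrm{Reg}_x^T$.

## 3 The Corrupted Regime and the Profit of Deviation

*Learning dynamics* consist of one deterministic algorithm per player, which maps her past observed utility vectors to a suggested strategy. We use the corrupted regime of Tsuchiya et al. (2025). The $x$-player is suggested $\widehat x_t$, plays $x_t$, and observes $\widetilde g_t$. Her corruption levels are
$$\widehat C_x=\sum_{t=1}^T\|x_t-\widehat x_t\|_1,\qquad\widetilde C_x=\sum_{t=1}^T\|\widetilde g_t-g_t\|_\infty,$$
and likewise for the $y$-player. We assume that observations have entries in $[-1,1]$, since clipping only reduces the corruption. The *honest run* is the run in which all four levels are zero.

**Definition 1** (Profit). Fix a game and learning dynamics. Consider all runs in which one player deviates by at most $C$ in total, the other complies, and observations are exact. $\mathrm{Profit}^T(C)$ is the supremum, over both players and all such runs, of the deviator's total payoff minus her total payoff in the honest run.

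The deviator may know the game. When $C\ge2T$, she may play any sequence.

**Remark 1** (The rows marked † in Table 1). If $v^*$ is known, choose $x_{t+1}$ in the nested convex sets $\{x\in\Delta_{m_x}:\langle x,g_s\rangle\ge v^*\text{ for all }s\le t\}$. The shortfall is then at most $\sum_t\|x_{t+1}-x_t\|_1$, which Bubeck et al. (2020, Corollary 5.3) bound by $O(\sqrt m\log m)$. If $v^*$ is unknown, take one expert for each pair $(x,v)$ in a $1/T$-net, with reward $\langle x,g_t\rangle$ and prediction $v$. The bound of Steinhardt and Liang, reproduced as (7) below, gives shortfall $O(m\log T)$ at learning rate $1/4$.

## 4 Securing the Value of an Unknown Game

This section concerns a single learner with $m$ actions who faces arbitrary vectors $g_t\in[-1,1]^m$.

### 4.1 Learning algorithm

**Lifting.** Let $d=m+2$ and $\mathcal Z=\Delta_m\times\Delta_2\subset\mathbb R^d$. A point $z=(x,p)$ consists of a strategy $x$ and a claimed value $v(z)=p(1)-p(2)\in[-1,1]$. With $a_t=(g_t,-1,1)$, we have
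$$\langle a_t,z\rangle=\langle x,g_t\rangle-v(z),\qquad\|a_t\|_\infty\le1.$$
Write $\bar z=\mathbf 1+dz$. Its entries lie in $[1,d+1]$ and have average $3$.

**Regularizer.** Define
$$\phi(z)=\frac{25}{\sqrt d}\sum_{k=1}^d\bar z(k)^{4/5},\qquad D(q)=d^{3/2}\,\mathrm{diag}\big(q(k)^{-6/5}\big)_{k\le d}.$$
Then $0\le\phi\le75\sqrt d$ and $-\nabla^2\phi(z)=4D(\bar z)$. By the Cauchy–Schwarz inequality,
$$\|h\|_1^2\le d^{-3/2}(3d)^{6/5}\,h^\top D(\bar z)h\le4h^\top D(\bar z)h.$$
Thus $\phi$ is $1$-strongly concave with respect to $\|\cdot\|_1$.

**Open and closed rounds.** For $w>0$, let $\rho_w$ be the Huber function
$$\rho_w(u)=\max_{|b|\le1}\Big(bu-\frac{wb^2}2\Big).$$
It equals $u^2/(2w)$ on $[-w,w]$ and satisfies $0\le\rho_w(u)\le|u|$. The maximizing $b$ is $\rho_w'(u)$.

The learner stores a concave function $f_s$ for each past round $s$. A *closed* round has $f_s(u)=b_su$ with $b_s\in[0,3]$. An *open* round has $f_s(u)=c_su-\rho_{w_s}(u)$ with $c_s\in[1,2]$, and also carries a vector $q_s\in[1,d+1]^d$. In both cases,
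$$f_s(u)\ge-3(-u)_+.\tag{1}$$

**Credit.** Let $\mathcal Q$ be the finite set of vectors in $\mathbb R^d$ whose entries are powers of $32$ in $[1,32(d+1))$. For $q\in\mathcal Q$ and a set $\mathcal O$ of rounds with data $(w_s,q_s)$, put
$$N(q)=\frac1d\sum_kq(k)^{4/5}\ge1,\qquad\Gamma_{\mathcal O}(q)=\frac18\sum_{s\in\mathcal O:\ q_s\le q}w_s,$$
$$W_{\mathcal O}(z)=\min_{q\in\mathcal Q}\bigg\{c_0\sqrt d\Big(2N(q)^2+\frac\kappa d\sum_k\bar z(k)q(k)^{-1/5}\Big)-\Gamma_{\mathcal O}(q)\bigg\}.\tag{2}$$
Here $\kappa=2^{22}$, and $c_0$ is the absolute constant of Lemma 4. As a minimum of affine functions, $W_{\mathcal O}$ is concave. Informally, a round borrows $w_s/8$ from $W$ when it opens and repays this amount when it closes.

**Round $t$.** Let $\mathcal O_t$ be the set of open rounds at the start of round $t$, with $\mathcal O_1=\emptyset$.

1. *Play.* Let $z_t=(x_t,p_t)$ maximize over $\mathcal Z$ the function
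$$G_t(z)=t\,v(z)+\sum_{s<t}f_s(\langle a_s,z\rangle)+\phi(z)+W_{\mathcal O_t}(z).$$
Output $x_t$ and observe $g_t$.

2. *Close.* Let $\mathcal K_t=\{s\in\mathcal O_t:|\langle a_s,z_t\rangle|\ge w_s/2\}$. Close each $s\in\mathcal K_t$ with slope $b_s=f_s'(\langle a_s,z_t\rangle)\in[0,3]$. Let $F_t$ be $G_t$ with these new functions $f_s$, but with $W_{\mathcal O_t}$ unchanged.

3. *Probe.* For $\beta\in[0,3]$, let $z^\beta$ maximize $F_t(z)+\beta\langle a_t,z\rangle$ over $\mathcal Z$, and put $u(\beta)=\langle a_t,z^\beta\rangle$.

4. *Record.* There are three cases.
   - (a) If $u(0)\ge0$, round $t$ is closed with $b_t=0$.
   - (b) If $u(0)<0$ and $u(3)\le u(0)/2$, it is closed with $b_t=2$.
   - (c) Otherwise it is open. Put $\delta=u(3)-u(0)>|u(0)|/2$, and let $\sigma\in[\delta,2\delta)$ be an integer power of $2$. Choose $\gamma\in\{0,\frac1d,\dots,3-\frac1d\}$ with $u(\gamma+\frac1d)-u(\gamma)\ge\frac\delta{3d}$, which exists by averaging. Set $w_t=96\sigma$, $c_t=1+\gamma/3$ and $q_t=\bar z^\gamma$.

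All maximizers are unique by strong concavity.

### 4.2 Payoff bound and analysis

**Theorem 3** (Payoff lower bound). *For every sequence $g_t\in[-1,1]^m$, every $T$, every $x\in\Delta_m$ and every $v\in[-1,1]$, the above learner satisfies*
$$\sum_{t=1}^T\langle x_t,g_t\rangle\ \ge\ Tv-3\sum_{t=1}^T\big(v-\langle x,g_t\rangle\big)_+-O(\sqrt m)+\frac16\sum_{t=2}^T\|x_t-x_{t-1}\|_1^2.$$

In a game, the choice $(x,v)=(x^*,v^*)$ gives shortfall $O(\sqrt m)$. The hinge term will handle corrupted observations, and the last term will limit the learner's effect on her opponent's regret.

Call a set $\mathcal O$ *independent* if every $s\in\mathcal O$ has $w_s\in96\cdot2^{\mathbb Z}$ and
$$a_s^\top\Big(D(q_s)+\frac1{w_s}\sum_{r\in\mathcal O:\ r<s,\ w_r=w_s}a_ra_r^\top\Big)^{-1}a_s\ \ge\ \frac{w_s}{576}.\tag{3}$$
Subsets of independent sets are independent. We first bound the amount borrowed in any single metric.

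**Lemma 4.** *There is an absolute constant $c_0>0$ such that $\Gamma_{\mathcal O}(q)\le c_0\sqrt d\,N(q)^2$ for every independent $\mathcal O$ and every $q\in\mathcal Q$.*

*Proof.* Fix a width $w=\tau/\sqrt d$, and suppose that $\nu d$ rounds of $\mathcal O$ have $w_s=w$ and $q_s\le q$. Starting from $D(q)$, add their matrices $a_sa_s^\top/w$ in chronological order. Since $D(q)\preceq D(q_s)$, condition (3) shows that each addition multiplies the determinant by at least $1+1/576\ge e^{1/577}$. Each diagonal entry grows by at most $\nu d/w$ in total. Hadamard's inequality therefore gives
$$\frac\nu{577}\le\frac1d\sum_k\log\Big(1+\frac\nu\tau\,q(k)^{6/5}\Big).$$

Write $N=N(q)$ and use $\log(1+u)\le u^p/p$ for $p\in(0,1]$. With $p=2/3$ we get $\nu\lesssim(\nu/\tau)^{2/3}N$, so $\nu\lesssim N^3\tau^{-2}$. With $p=1/3$ and Jensen's inequality we get $\nu\lesssim(\nu/\tau)^{1/3}N^{1/2}$, so $\nu\lesssim N^{3/4}\tau^{-1/2}$.

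These rounds thus contribute
$$\sqrt d\,\nu\tau/8\lesssim\sqrt d\,\min\{N^3/\tau,\ N^{3/4}\tau^{1/2}\}$$
to $\Gamma_{\mathcal O}(q)$. The possible values of $\tau$ form a geometric progression with ratio $2$. Summing separately over $\tau\le N^{3/2}$ and $\tau>N^{3/2}$ gives $\Gamma_{\mathcal O}(q)\lesssim\sqrt d\,N^{3/2}\le\sqrt d\,N^2$. ∎

Next, the credit never runs out, and every metric that determines it at $z$ dominates $\bar z$.

**Lemma 5.** *If $\mathcal O$ is independent and $z\in\mathcal Z$, then $0\le W_{\mathcal O}(z)\le4\kappa c_0\sqrt d$, and every minimizer $q$ in (2) satisfies $q\ge\bar z$.*

*Proof.* By Lemma 4, the expression in braces in (2) is at least $c_0\sqrt d\,N(q)^2\ge0$. For the upper bound, round each entry of $\bar z$ up to a power of $32$. The resulting $q$ has $N(q)\le48$ and $\frac1d\sum_k\bar z(k)q(k)^{-1/5}\le3$, and we have $2\cdot48^2\le\kappa$.

Together, these two bounds show that a minimizer has $N=N(q)\le2\sqrt\kappa$. Suppose that $q(k)<\bar z(k)$ for some $k$, and put $\theta=q(k)^{4/5}/d\le N$. Multiplying $q(k)$ by $32$ keeps $q$ in $\mathcal Q$ and does not decrease $\Gamma_{\mathcal O}(q)$. It increases $2N^2$ by
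$$30\theta(2N+15\theta)\le510\,\theta N\le1020\,\theta\sqrt\kappa.$$
It decreases the other term in the parentheses of (2) by more than $\kappa\theta/2=1024\,\theta\sqrt\kappa$. This contradicts minimality. ∎

We now record the effect of Step 2. It preserves the derivative of each $f_s$ at $\langle a_s,z_t\rangle$, so $z_t$ still maximizes the concave function $F_t$. For $s\in\mathcal K_t$, the value of $f_s$ at that point falls by $w_sb^2/2$, where $|b|=|\rho_{w_s}'(\langle a_s,z_t\rangle)|\ge1/2$. Hence
$$z^0=z_t,\qquad F_t(z_t)\le G_t(z_t)-\frac18\sum_{s\in\mathcal K_t}w_s.\tag{4}$$

**Lemma 6.** *The function $u$ in Step 3 is nondecreasing, and every $\mathcal O_t$ is independent.*

*Proof.* Let $E(z)=-\phi(z)+\sum_{r\in\mathcal O_t\setminus\mathcal K_t}\rho_{w_r}(\langle a_r,z\rangle)$. This function is convex and differentiable, and $U=F_t+E$ is concave. Optimality of $z^\beta$ gives
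$$U(z)-U(z^\beta)+\langle\beta a_t-\nabla E(z^\beta),z-z^\beta\rangle\le0\quad\text{for all }z\in\mathcal Z.$$
Adding two such inequalities, with $h=z^{\beta'}-z^\beta$, yields
$$(\beta'-\beta)\langle a_t,h\rangle\ge\langle\nabla E(z^{\beta'})-\nabla E(z^\beta),h\rangle\ge\|h\|_1^2.\tag{5}$$
Every summand of $E$ contributes nonnegatively to the middle expression. In particular, $u$ is nondecreasing.

For independence, it suffices by induction to check (3) for $s=t$ in case (c). Let $\mathcal R$ consist of the rounds $r\in\mathcal O_t\setminus\mathcal K_t$ with $w_r=w_t$. They satisfy $|\langle a_r,z^0\rangle|<w_t/2$.

We claim that $|\langle a_r,z^\beta\rangle|<w_t$ for all $r\in\mathcal R$ and $\beta\in[0,3]$. Otherwise, in (5) for the pair $(0,\beta)$, round $r$ alone would contribute at least $\frac12\cdot\frac{w_t}2=24\sigma$. The left side is at most $3\delta\le3\sigma$, a contradiction.

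Now apply (5) to the pair $(\gamma,\gamma+1/d)$. It gives $\|h\|_1\le1/d$. On the segment between the two points we therefore have $\bar z\le q_t+\mathbf 1\le2q_t$, and so $-\nabla^2\phi\succeq D(q_t)$. By the claim, the Huber functions of $\mathcal R$ are quadratic on this segment. Put $\xi=dh$ and $H=D(q_t)+\frac1{w_t}\sum_{r\in\mathcal R}a_ra_r^\top$. Then (5) and the choice of $\gamma$ give
$$\xi^\top H\xi\le\langle a_t,\xi\rangle,\qquad\langle a_t,\xi\rangle\ge\delta/3\ge w_t/576.$$
Finally, $\langle a_t,\xi\rangle^2\le(a_t^\top H^{-1}a_t)(\xi^\top H\xi)$ implies $a_t^\top H^{-1}a_t\ge\langle a_t,\xi\rangle$, which proves (3). ∎

**Lemma 7.** *For every $t$ and every $z\in\mathcal Z$,*
$$G_{t+1}(z)-v(z)\le G_t(z_t)+\langle a_t,z_t\rangle-\tfrac16\|z-z_t\|_1^2.$$

*Proof.* Let $W^+=W_{\mathcal O_t\cup\{t\}}$ in case (c), and $W^+=W_{\mathcal O_t}$ otherwise. Put $F^+=F_t-W_{\mathcal O_t}+W^+$, which is concave and at most $F_t$. Removing $\mathcal K_t$ from the index set raises $W^+$ by at most $\frac18\sum_{s\in\mathcal K_t}w_s$ at every point. By (4), it therefore suffices to prove
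$$F^+(z)+f_t(\langle a_t,z\rangle)\le F_t(z_t)+u(0)-\tfrac16\|z-z_t\|_1^2.\tag{6}$$
Let $M(\beta)=F_t(z^\beta)+\beta u(\beta)$ be the maximum in Step 3. We use the two bounds
$$F_t(z)\le F_t(z_t)-\tfrac12\|z-z_t\|_1^2,\qquad M(\beta)\le F_t(z_t)+\beta u(\beta).$$

In case (a), the first bound gives (6).

In case (b), the left side of (6) is at most $\frac13F_t(z)+\frac23M(3)$. Since $M(3)\le F_t(z_t)+\frac32u(0)$, we again obtain (6).

In case (c), Lemmas 5 and 6 show that every minimizer defining $W_{\mathcal O_t}(z^\gamma)$ satisfies $q\ge\bar z^\gamma=q_t$. Since $\mathcal Q$ is finite, the minimizers at all nearby points are among these. Hence $W^+=W_{\mathcal O_t}-12\sigma$ in a neighborhood of $z^\gamma$ in $\mathcal Z$. It follows that $z^\gamma$ is a local, and thus global, maximizer of the concave function $F^++\gamma\langle a_t,\cdot\rangle$, with value $M(\gamma)-12\sigma$.

The coefficient $c_t$ is the average of $0$, $\gamma$ and $3$. Also $\rho_{w_t}\ge0$, and $u(\beta)\le\delta\le\sigma$ on $[0,3]$. The left side of (6) is therefore at most
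$$\tfrac13\big(F_t(z)+M(\gamma)-12\sigma+M(3)\big)\le F_t(z_t)-2\sigma-\tfrac16\|z-z_t\|_1^2.$$
Since $|u(0)|<2\delta\le2\sigma$, this proves (6). ∎

*Proof of Theorem 3.* Lemma 5 gives $G_1(z_1)\le v(z_1)+O(\sqrt d)$. Apply Lemma 7 at $z_{t+1}$ for each $t<T$. For $t=T$, apply it at the point $z$ that represents $(x,v)$. Since $v(z_t)+\langle a_t,z_t\rangle=\langle x_t,g_t\rangle$, summing gives
$$G_{T+1}(z)-v(z)\le O(\sqrt d)+\sum_{t=1}^T\langle x_t,g_t\rangle-\frac16\sum_{t=2}^T\|z_t-z_{t-1}\|_1^2.$$
By (1), $\phi\ge0$ and $W_{\mathcal O_{T+1}}\ge0$, the left side is at least $Tv-3\sum_t(v-\langle x,g_t\rangle)_+$. ∎

**Remark 2** (Computation). The minimum in (2) has exponentially many terms, and we do not claim that this learner is efficient. The minimum can be avoided at the cost of a factor $\log m$.

Take $\phi$ to be $9\sqrt d$ times the Shannon entropy of $\bar z/(3d)$, which is $\sqrt d$-strongly concave, and take $D\equiv\sqrt d\,I$. Then (5) holds with $\sqrt d\|h\|_1^2$ on the right, so $\delta\le3/\sqrt d$ and $\tau\le576$. The determinant bound becomes $\nu/577\le\log(1+\nu d/\tau)$, which gives $\sum_{s\in\mathcal O}w_s\lesssim\sqrt d\log d$.

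We can thus use the constant function $W_{\mathcal O}=c\sqrt d\log d-\frac18\sum_{s\in\mathcal O}w_s$ for a large absolute $c$. The rest of the proof gives Theorem 3 with $O(\sqrt m\log m)$, using $O(m)$ explicit concave maximizations per round.

## 5 Learning Dynamics with Bounded Profit in Zero-sum Games

### 5.1 Learning dynamics

We describe the $x$-player. The $y$-player does the same with her own observations and number of actions.

Let $L_x=1+\log m_x$, $\widetilde g_0=0$, and $V_t=\sum_{s\le t}\|\widetilde g_s-\widetilde g_{s-1}\|_\infty^2$. Round $t$ belongs to *epoch* $j$ if $j\ge1$ is the least integer with $V_{t-1}\le4^jL_x$.

Let $t_0$ be the first round that starts an epoch and has $V_{t_0-1}\ge m_x^{2/3}$, with $t_0=\infty$ if there is none. From round $t_0$ on, run the learner of Section 4 on the vectors $\widetilde g_t$, and call its output $x_t^\circ$. Before $t_0$, let $x_t^\circ$ be uniform.

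We mix $x_t^\circ$, as expert $0$, with the pure actions $k=1,\dots,m_x$. Define rewards, predictions and errors by
$$r_t(k)=\langle e_k-x_t^\circ,\widetilde g_t\rangle,\quad h_t(k)=\langle e_k-x_t^\circ,\widetilde g_{t-1}\rangle,\quad r_t(0)=h_t(0)=0,\quad\varepsilon_t=r_t-h_t.$$
In epoch $j$, use the prior $\pi(0)=1-4^{-j}$ and $\pi(k)=4^{-j}/m_x$ for $k\ge1$. Use the learning rate $\eta=\frac18\sqrt{(L_x+j)/(4^jL_x)}\le\frac18$. With $s$ ranging over the earlier rounds of the current epoch, set
$$\mu_t(k)\propto\pi(k)\exp\Big(\eta h_t(k)+\sum_s\big(\eta r_s(k)-\eta^2\varepsilon_s(k)^2\big)\Big),\qquad\widehat x_t=\mu_t(0)x_t^\circ+\sum_{k\ge1}\mu_t(k)e_k.$$

### 5.2 Regret and profit bounds and analysis

**Theorem 8** (Upper bounds). *Suppose both players are prescribed the above algorithm. For every game and every $T$, every run with total corruption $C=\widehat C_x+\widehat C_y+\widetilde C_x+\widetilde C_y$ satisfies*
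$$\mathrm{Short}_x^T\le O(\sqrt{m_x})+\widehat C_x+4\widetilde C_x,$$
$$\mathrm{Reg}_x^T\le O\Big(\sqrt{(\log m+C)\log(m+C)}\Big)+\widehat C_x+2\widetilde C_x,$$
*and symmetrically for the $y$-player. Moreover, for every $C\ge0$,*
$$\mathrm{Profit}^T(C)\lesssim\min\Big\{\sqrt m,\ \sqrt{(\log m+C)\log m}\Big\}.$$

The shortfall bound involves neither the opponent's corruption nor her number of actions. When $m_x=m_y$ and $C$ is polynomial in $m$, the regret bound has the same order as the corruption-dependent bound of Tsuchiya et al. (2025).

We first analyze the mixing step. Write $\Psi(L,V)=\sqrt{(L+V)(L+\log(1+V))}$.

**Lemma 9.** *For every $T$ and $x\in\Delta_{m_x}$,*
$$\sum_{t=1}^T\langle x-\widehat x_t,\widetilde g_t\rangle\le O(\Psi(L_x,V_T))-P(\mu),\qquad\sum_{t=t_0}^T\langle x_t^\circ-\widehat x_t,\widetilde g_t\rangle\le11.$$

*Proof.* Consider epoch $j$, truncated at $T$. Let $\mu_t'$ be defined like $\mu_t$ but without the term $\eta h_t$, and let $Z_t$ be its normalizing constant. Then
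$$\log\frac{Z_{t+1}}{Z_t}=\log\big\langle\mu_t',e^{\eta h_t}\big\rangle+\log\big\langle\mu_t,e^{\eta\varepsilon_t-\eta^2\varepsilon_t^2}\big\rangle.$$
The first term equals $\eta\langle\mu_t,h_t\rangle-\mathrm{KL}(\mu_t\|\mu_t')$. The second is at most $\eta\langle\mu_t,\varepsilon_t\rangle$, because $\eta\|\varepsilon_t\|_\infty\le1/2$ and $e^{u-u^2}\le1+u$ for $u\ge-1/2$. Telescoping and Pinsker's inequality give, for every expert $k$,
$$\sum_t\big(r_t(k)-\langle\mu_t,r_t\rangle\big)\le\frac{\log(1/\pi(k))}\eta+\eta\sum_t\varepsilon_t(k)^2-\frac1{2\eta}\sum_t\|\mu_t-\mu_t'\|_1^2.\tag{7}$$

For $k=0$, the errors vanish, and the right side is at most $\frac43 4^{-j}\cdot8\cdot2^j$. These bounds sum to less than $11$ over $j\ge1$. Since $t_0$ starts an epoch, the second claim follows.

Now let $k\ge1$. The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\|\mu_{t+1}'-\mu_t\|_1\le\frac32\eta\|\varepsilon_t\|_\infty$. Within the epoch, we therefore have
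$$\|\mu_{t+1}-\mu_t\|_1^2\le2\|\mu_{t+1}-\mu_{t+1}'\|_1^2+\tfrac92\eta^2\|\varepsilon_t\|_\infty^2.$$
Also $\sum_t\|\varepsilon_t\|_\infty^2\le4(4^jL_x+4)$ over the epoch. Thus (7) is at most $O(\sqrt{4^jL_x(L_x+j)})$ minus the squared path length of $\mu$ within the epoch.

Sum over the epochs. Each restart adds at most $4$ to $P(\mu)$, and the last epoch $J$ satisfies $4^JL_x\le4(L_x+V_T)$. This proves the first claim for pure actions, and hence for all $x$. ∎

*Proof of Theorem 8.* Let $S_x=\sum_{t\le T}\langle\widehat x_t,\widetilde g_t\rangle-Tv^*$, and define $S_y$ symmetrically with $-v^*$. We repeatedly use $\langle x^*,\widetilde g_t\rangle\ge v^*-\|\widetilde g_t-g_t\|_\infty$.

*Shortfall.* Every epoch $j$ before $t_0$ has $4^jL_x\le4\max\{L_x,m_x^{2/3}\}$. For $t<t_0$, this gives $V_t\lesssim m_x^{2/3}$ and $\Psi(L_x,V_t)\lesssim\sqrt{m_x}$. Apply the first claim of Lemma 9, with $x=x^*$, to the rounds before $t_0$. Apply the second claim and Theorem 3, with $(x^*,v^*)$, to the remaining rounds. We obtain
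$$S_x\ge-O(\sqrt{m_x})-3\widetilde C_x+\tfrac16P(x^\circ),\tag{8}$$
where the jump of $x^\circ$ at $t_0$ is absorbed in the first term. Replacing $(\widehat x_t,\widetilde g_t)$ by $(x_t,g_t)$ changes the total payoff by at most $\widehat C_x+\widetilde C_x$. This proves the shortfall bound.

*Regret.* Let $V$ be the sum of the two players' values of $V_T$, and put $L=1+\log m$ and $\Psi=\Psi(L,V)$. The true payoffs sum to zero, so $S_x+S_y\le C$. Lemma 9 gives $S_x\ge P(\mu)-O(\Psi)-C$, and likewise for $S_y$. Hence
$$P(\mu)\lesssim\Psi+C,\qquad S_x\lesssim\Psi+C.$$
If $t_0>T$, then $P(x^\circ)=0$. Otherwise $\sqrt{m_x}\le V^{3/4}$, and (8) gives $P(x^\circ)\lesssim V^{3/4}+\Psi+C$. Since
$$\|\widehat x_t-\widehat x_{t-1}\|_1\le\|\mu_t-\mu_{t-1}\|_1+\|x_t^\circ-x_{t-1}^\circ\|_1,$$
we get $P(\widehat x)\lesssim V^{3/4}+\Psi+C$, and the same bound holds for $P(\widehat y)$.

Each single-round corruption has norm at most $2$, so its square is at most twice its norm. The triangle inequality therefore gives
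$$V\lesssim1+C+P(\widehat x)+P(\widehat y)\lesssim C+V^{3/4}+\Psi(L,V).$$
For every $\epsilon>0$, we have $\Psi(L,V)\le\epsilon(L+V)+(L+\log(1+V))/\epsilon$. Taking $\epsilon$ to be a small absolute constant and absorbing the terms sublinear in $V$ yields $V\lesssim L+C$. The regret bound now follows from Lemma 9, since passing to $(x_t,g_t)$ costs at most $\widehat C_x+2\widetilde C_x$.

*Profit.* The profit of a deviation by the $y$-player equals her shortfall in the honest run plus the $x$-player's shortfall in the deviating run. The former is $O(\log m)$ by the regret bound. The latter is $O(\sqrt m)$, and for $C\le m$ it is also $O(\sqrt{(\log m+C)\log m})$ by the regret bound. Deviations by the $x$-player are symmetric. ∎

## 6 Lower Bounds

**Theorem 10** (Lower bounds on the profit). *The following hold for all learning dynamics, even those that know $T$.*

*(i) Let $m\ge128$ and $\bar T=\min\{T,m\}$. Some $A\in[-1,1]^{m\times m}$ has*
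$$\mathrm{Profit}^T(2T)\gtrsim\min\Big\{\bar T,\sqrt{\bar T\log(2m/\bar T)}\Big\}.$$

*(ii) Let $A=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ and $T\ge4$. If the honest $x$-player has regret at most $R\le T/2$ against every deviation of the $y$-player, then*
$$\mathrm{Profit}^T(2T)\gtrsim\sqrt T\,e^{-O(R^2/T)}.$$

*(iii) Suppose both players have regret at most $R$ after $T$ honest rounds in every $2\times2$ general-sum game with utilities in $[-1,1]$. Then some such game has*
$$\mathrm{Profit}^T(7R)\ge T/6-3R/2.$$

With $C=2T$, part (i) matches Theorem 8 up to a constant factor for all $T\ge m$, and also for $\log m\le T\le m^{0.99}$. Part (ii) shows that even a profit of $O(C^{0.49})$ requires regret $\Omega(\sqrt{C\log C})$. Part (iii) applies with $R=O(1)$ to the constant-regret dynamics of Liu et al. (2026), Abbadi et al. (2026), and Soleymani and Piliouras (2026).

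The first two parts use the following observation.

**Lemma 11.** *In a zero-sum game, if some sequence $y_1,\dots,y_T$ causes the honest $x$-player a shortfall of $B$, then $\mathrm{Profit}^T(2T)\ge B/2$.*

*Proof.* Let $Y_0$ be the $x$-player's payoff in the honest run. The given sequence has profit $Y_0-Tv^*+B$ for the $y$-player. Always playing $x^*$ has profit at least $Tv^*-Y_0$ for the $x$-player. The two profits sum to at least $B$. ∎

*Proof of Theorem 10 (i).* Set
$$T'=\min\{T,\lfloor m/128\rfloor\},\qquad k=\min\{T',\lfloor\log_2(m/(64T'))\rfloor\},\qquad n=\lfloor T'/k\rfloor.$$
Then $k\ge1$, $T'/2\le nk\le T'$ and $64n2^k\le m$.

We use a standard Kashin-type fact: there are $b_1,\dots,b_{64n}\in\{\pm1\}^n$ with
$$\frac1{64n}\sum_j|\langle b_j,u\rangle|\ge\frac{\|u\|_2}3\quad\text{for all }u\in\mathbb R^n.$$
Indeed, for independent uniform $b_j$ and a unit vector $u$, the left side has mean at least $1/\sqrt2$ by Khintchine's inequality. By symmetrization and contraction, its largest downward deviation over unit vectors has expectation at most $2\sqrt{n/(64n)}=1/4$.

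Index the rows by $(j,\omega)\in\{1,\dots,64n\}\times\{\pm1\}^k$ and the columns by $(i,l)\in\{1,\dots,k\}\times\{1,\dots,n\}$. For signs $\zeta_{i,l}$, define the corresponding entry to be $\zeta_{i,l}\,\omega(i)\,b_j(l)$. Given a mixed strategy $y$, put $u_i(l)=\zeta_{i,l}\,y(i,l)$. The best row earns
$$\max_j\sum_i|\langle b_j,u_i\rangle|\ge\frac13\sum_i\|u_i\|_2\ge\frac1{3\sqrt n}.$$
Thus $v^*\ge1/(3\sqrt n)$ for every choice of signs. Duplicate rows and columns to reach size $m\times m$.

Let the $y$-player play each of the $nk$ original columns once, and a minimax strategy afterwards. If the signs are independent and uniform, the sign of each new column is independent of the $x$-player's earlier observations. Her expected payoff in the first $nk$ rounds is then zero. For some choice of signs, her shortfall is therefore at least $nk/(3\sqrt n)\gtrsim\sqrt{kT'}$.

Since $T'\gtrsim\bar T$ and $k\gtrsim\min\{\bar T,\log(2m/\bar T)\}$, Lemma 11 gives the claim. ∎

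*Proof of Theorem 10 (ii).* Here $v^*=0$. Let the $y$-player choose independent uniform columns. Let $Y$ be the $x$-player's total payoff and $S$ the total payoff of her first action. Then $\mathbb EY=0$, and $S$ is a sum of $T$ independent signs.

Put $B=-\min Y\ge0$, where the minimum is over column sequences. The regret assumption gives $Y\ge|S|-R$. Together with $Y\ge-B$, this implies $Y+B\ge(|S|-R)_+$. Taking expectations,
$$B\ge\mathbb E(|S|-R)_+\ge\sqrt T\,\Pr\big[S\ge R+\sqrt T\big]\gtrsim\sqrt T\,e^{-O(R^2/T)}.$$
The last step is the standard binomial estimate $\Pr[S\ge u]\gtrsim e^{-O(u^2/T)}$ for $0\le u\le T$. Now apply Lemma 11. ∎

*Proof of Theorem 10 (iii).* Take the battle of the sexes with utility matrices $\mathrm{diag}(1,2/3)$ and $\mathrm{diag}(2/3,1)$. The payoffs sum to at most $5/3$ per round, so one player earns at most $5T/6$ in the honest run. By relabeling, assume it is the first.

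Let her always play action $1$. The second player observes $(2/3,0)$ in every round and plays some sequence $y_t$. The first player's algorithm observes $(y_t(1),\frac23y_t(2))$ and suggests some sequence $\widehat x_t$.

The sequence $(\widehat x_t,y_t)$ is exactly the honest run of another game, in which the second player's utility vector is $(2/3,0)$ whatever the first player does. The regret assumption for that game gives
$$\tfrac23\sum_ty_t(2)\le R,\qquad\sum_t\widehat x_t(2)\big(1-\tfrac53y_t(2)\big)\le R.$$
Hence $\sum_t\widehat x_t(2)\le7R/2$, and the deviation has size $2\sum_t\widehat x_t(2)\le7R$. It earns $\sum_ty_t(1)\ge T-3R/2$, which proves the claim. ∎

## 7 Conclusion and Discussion

A square-root bound on corrupted regret does not by itself make compliance attractive. In zero-sum games, the profit of deviation can nevertheless be capped at the optimal order $\sqrt m$, at the necessary cost of a factor $\sqrt{\log C}$ in regret. In general-sum games, faster learning makes a linear profit available for less corruption.

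Two questions remain open. We do not know whether shortfall $O(\sqrt m)$ is attainable in polynomial time. Also, for $C=m^{1-o(1)}$ below $m$, our upper and lower bounds on the profit differ by a factor of up to $\sqrt{\log m}$.
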